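# Gaussian-kernel interpolation from the boundary of a convex body is stable in the uniform norm exactly for products of ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** — We study optimal interpolation, for the Gaussian kernel, of data given on the whole boundary of a bounded convex domain of $\mathbb R^d$. We prove that the interpolator is bounded in the domain by a constant multiple of the supremum of the data if and only if the domain is an orthogonal product of ellipsoids, intervals included. This holds in every dimension and at every length scale. For any other convex domain, the hypotheses under which Gauthier and Bay extend their spectral formula cannot both hold in the space of continuous functions, and every consistent linear scheme diverges in the uniform norm for some continuous datum.

**Résumé.** — Nous étudions l'interpolation optimale, pour le noyau gaussien, de données portées par le bord d'un domaine convexe borné de $\mathbb R^d$. Elle est stable pour la norme uniforme si et seulement si le domaine est un produit orthogonal d'ellipsoïdes.

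## Contents

1. Introduction
2. Optimal interpolation of boundary values
3. Algebraic structure of a stable boundary
4. High-frequency elements
5. Chains of chords
6. Characterization of the stable domains

## 1. Introduction

This article concerns the enforcement of boundary values in kernel-based interpolation. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K(x,y)=e^{-|x-y|^2/\sigma^2}$ on $\mathbb R^d$. Let $\Omega$ be a non-empty bounded convex open set, with boundary $\Gamma$. The optimal interpolator of $h\in\mathcal H$ on $\Gamma$ is its orthogonal projection $P_{\mathcal H_M}[h]$ onto the closed span $\mathcal H_M$ of the $K(t,\cdot)$, $t\in\Gamma$. Writing $\|\cdot\|_S$ for the supremum on a set $S$, we call $\Omega$ *stable* if, for some constant $C$,

$$\forall h\in\mathcal H,\qquad \|P_{\mathcal H_M}[h]\|_\Omega\leqslant C\,\|h\|_\Gamma. \tag{1.1}$$

B. Gauthier and X. Bay [2] give a spectral representation of $P_{\mathcal H_M}$ and use it to impose boundary conditions on a circle, for this kernel. In their Section 6.3, they extend the representation to data outside $\mathcal H$ under two hypotheses, numbered (6.7) and (6.9). In the space of continuous functions, these hypotheses together amount to (1.1).

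We determine how far one can go beyond the circle. The stable convex domains are exactly the orthogonal products of ellipsoids (Theorem 6.3). In $\mathbb R^3$, they are the ellipsoids, the right elliptic cylinders and the rectangular boxes.

For a Gaussian process observed on an infinite set, I. Steinwart [12] shows that finite-dimensional conditional means converge for almost every datum. Continuity with respect to the datum is a stronger property, and T. LaGatta [8, Theorems 2 and 3] proves that it is equivalent to an inequality of type (1.1). Corollary 5 of [8] asserts this inequality, with $C=1$, for all stationary kernels. Our theorem contradicts that assertion; D. Winkle [13] has recently re-examined this boundedness question for observations on subgroups. Computations on a square can be found in [1], and other instabilities of the Gaussian kernel in [6]. We know of no geometric characterization of (1.1) in the literature.

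The projection we study is a Fischer decomposition in the sense of D. J. Newman and H. S. Shapiro [10]. The problem differs from that of Khavinson and Shapiro [7], since here the differential operator depends on the domain and has arbitrary order. Several tools are classical: Boolean sums [3], Sadullaev's algebraicity criterion [11], Wiener's detection of atoms by averaging, and the counting of boundary layers familiar from elliptic theory. Section 5 uses a weighted form of the chains of chords of F. John [5] and of the lightning bolts of [9].

Section 2 shows that products of ellipsoids are stable. Section 3 shows that a stable boundary is algebraic. In Sections 4 and 5, we derive constraints on the atoms of the measures that represent the interpolator. Section 6 completes the classification.

## 2. Optimal interpolation of boundary values

### 2.1. Notations and recalls

After a dilation, $\sigma^2=2$, so that $K(x,y)=w(x)w(y)e^{x\cdot y}$ with $w(x)=e^{-|x|^2/2}$. Division by $w$ identifies the complexification of $\mathcal H$ with the Fock space $\mathcal F$. This is the space of entire functions on $\mathbb C^d$ in which the $z^\alpha/\sqrt{\alpha!}$ form an orthonormal basis. Its norm is denoted by $\|\cdot\|$.

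The dot product is bilinear, and $e_\zeta(z)=e^{\zeta\cdot z}$. Let $P$ be the orthogonal projection onto the closed span $\mathcal F_M$ of the $e_t$, $t\in\Gamma$. Let $\mathcal V$ be the closure of $\mathcal F_M$ in $C(\overline\Omega)$. Stability means that

$$\forall u\in\mathcal V,\qquad \|u\|_\Omega\leqslant C\|u\|_\Gamma. \tag{2.1}$$

Since (1.1) is invariant under translations, the origin may be chosen freely.

Let $\widehat\Gamma\subset\mathbb C^d$ be the set of common zeros of the elements of $\mathcal F$ that vanish on $\Gamma$. It is invariant under conjugation, and

$$\forall\zeta\in\widehat\Gamma,\ \forall f\in\mathcal F,\qquad e_\zeta\in\mathcal F_M\quad\text{and}\quad Pf(\zeta)=f(\zeta). \tag{2.2}$$

### 2.2. Products of ellipsoids

We call $\Omega$ a *product of ellipsoids* if $\Omega=D_1\times\dots\times D_k$ for an orthogonal decomposition of $\mathbb R^d$, each $D_i$ being an open solid ellipsoid of dimension at least one.

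Proposition 2.1. — *A product of ellipsoids is stable.*

*Proof.* — Let $D=\{y:y\cdot Ay<1\}$. A combination $u$ of the $e_t$, $t\in\partial D$, solves $\nabla\cdot A\nabla u=u$. The maximum principle gives (2.1) with $C=1$.

For a product, $\mathcal F$ is the tensor product of the Fock spaces of the factors, and $I-P=\bigotimes_i(I-P_i)$. Hence $P$ is a signed sum of $2^k-1$ non-empty products of the $P_i$. Each of them sends $f$ to a function bounded on $\Omega$ by $\|f\|_\Gamma$. □

From now until Theorem 6.3, we assume that $d\geqslant2$ and that $\Omega$ is stable. By the Hahn–Banach theorem, each $x\in\Omega$ admits a finite measure $\mu_x$ on $\Gamma$ such that

$$T_x=\delta_x-\mu_x\quad\text{annihilates }\mathcal V. \tag{2.3}$$

## 3. Algebraic structure of a stable boundary

### 3.1. Algebraicity

If $x\in\Omega\cap\widehat\Gamma$, then (2.1) and (2.2) give $|q(x)|\leqslant C\|q\|_\Gamma$ for all polynomials $q$, contrary to Weierstrass' theorem. So $\widehat\Gamma$ is a proper analytic set, disjoint from $\Omega$.

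Proposition 3.1. — *Some non-zero polynomial vanishes on $\Gamma$.*

*Proof.* — We first show that, for bounded $S\subset\widehat\Gamma$ and polynomials $q$ of degree at most $n$,

$$\|q\|_S\leqslant C_S^{\,n}\|q\|_\Gamma. \tag{3.1}$$

We have $\|P(q^k)\|\leqslant C_q^k\sqrt{(kn)!}$. By the Cauchy–Schwarz inequality, $P(q^k)$ differs on $S\cup\Omega$ from its Taylor polynomial of degree $2kn$ by at most $\varepsilon_k$, where $\varepsilon_k^{1/k}\to0$. As $\Omega$ contains a ball, Bernstein's growth estimate for this polynomial gives

$$\|q\|_S^k\leqslant C_1^{2kn}\big(C\|q\|_\Gamma^k+\varepsilon_k\big)+\varepsilon_k ,$$

with $C_1$ depending only on $S$ and $\Omega$. Taking $k$-th roots proves (3.1).

Let $Y$ be the union of the components of $\widehat\Gamma$ of dimension $d-1$. The other components meet $\Gamma$ in a set of zero surface measure, so $\Gamma\subset Y$. Near a point of $\Gamma$, in suitable coordinates $(z',z_d)$, the set $Y$ is the zero set of a Weierstrass polynomial over a polydisc $\Delta$.

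Divide $q$ by this polynomial, and require the coefficients of the remainder to vanish to order $k$ at the centre of $\Delta$. This imposes $O(k^{d-1})$ linear conditions. The maximum of $\log|q|$ on the fibre over $z'$ is plurisubharmonic. By the Schwarz lemma, the supremum of $|q|$ over $\frac12\Delta$ is then at most $2^{-k}$ times its supremum over $\Delta$.

Cover $\Gamma$ by finitely many of these smaller pieces, and take $k=\lfloor cn^{d/(d-1)}\rfloor$ with $c$ small. Some $q\ne0$ of degree at most $n$ satisfies all the conditions. By (3.1), $\|q\|_\Gamma\leqslant2^{-k}C^n\|q\|_\Gamma$, so $q$ vanishes on $\Gamma$ when $n$ is large. □

We may take this polynomial real and square-free. A point of $\Gamma$ is *regular* if the gradient does not vanish there. Almost every point is regular, and near such a point $\Gamma$ coincides with the real zero set. We write $\nu(s)$ for the outer unit normal.

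Let $p_i$ be the real irreducible factors that vanish at some regular point, and let $\Gamma_i$ be the set of those points. As $p_i$ has a non-singular real zero, it is irreducible over $\mathbb C$. An entire function vanishing on a subset of $\Gamma_i$ of positive measure therefore vanishes on $Z_i=\{z\in\mathbb C^d:p_i(z)=0\}$. In particular $Z_i\subset\widehat\Gamma$. We choose signs so that $p_i<0$ on $\Omega$. Then

$$\Omega\text{ is a connected component of }\textstyle\bigcap_i\{p_i<0\}. \tag{3.2}$$

If $\deg p_i=1$, we call $\Gamma_i$ a *facet* and write $p_i=r_i-n_i\cdot z$, with $n_i$ the inner unit normal. Otherwise $p_i$ and $\Gamma_i$ are called *curved*.

### 3.2. The normals

The highest homogeneous part of a polynomial $p$ is denoted by $p^\top$. A real vector $\nu$ is *non-characteristic* for $p$ if $p^\top(\nu)\ne0$.

Let $W_i$ be the span of the normals to $\Gamma_i$. If $v$ is tangent to $\Gamma_i$ on a set of positive measure, then $\partial_vp_i$ vanishes on $Z_i$, and so is zero. Hence $p_i$ is invariant under $W_i^\perp$, and a vector outside $W_i^\perp$ is transversal to $\Gamma_i$ almost everywhere.

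Proposition 3.2. — *At almost every point of $\Gamma_i$, the normal is non-characteristic for $p_i$.*

*Proof.* — Take a connected open piece of $\Gamma_i$ on which $\nu$ has constant rank, and put $L_s=\ker d\nu(s)$. The fibres of $\nu$ are locally faces of $\overline\Omega$, hence open pieces of $s+L_s$. Thus $s+iL_s\subset Z_i$.

Fix $x\in\Omega$. Average the identities $e^{-i\xi\cdot x}T_x(e_{s+i\xi})=0$ against wider and wider Gaussian densities on $L_s$. We obtain

$$\int_{x+L_s^\perp}e^{s\cdot(y-x)}\,dT_x(y)=0.$$

Let $L$ be the sum of the $L_s$. If $y-x\notin L^\perp$, then by analyticity $y-x\notin L_s^\perp$ for almost every $s$. By Fubini's theorem, the entire function

$$G(z)=\int_{x+L^\perp}e^{z\cdot(y-x)}\,dT_x(y)$$

vanishes on our piece. It is invariant under $L$, and it is non-zero because $T_x$ has an atom at $x$. So $L$ is tangent to the piece, and $L\subset W_i^\perp$.

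The rank of $\nu$ is therefore $\dim W_i-1$, and the normals fill an open subset of the unit sphere of $W_i$. Hence the polynomial $p_i^\top(\nabla p_i)$ does not vanish identically on $Z_i$. □

### 3.3. The facets

Proposition 3.3. — *Let $H$ be the hyperplane of a facet $\Gamma_j$, and $\pi$ the orthogonal projection onto $H$. Then $\pi(\overline\Omega)\subset\overline\Omega$. In particular, $\nu(s)\cdot n_j\geqslant0$ at every regular point $s\notin\Gamma_j$.*

*Proof.* — Put the origin in $H$. Set $F=\overline\Omega\cap H$ and $A=\pi(\overline\Omega)$, and suppose that $F\ne A$. Let $Q=\prod_{i\ne j}p_i$ and $m>\deg Q$. Let $\omega=\prod_ip_i^{2m}$ on $\Omega$ and $\omega=0$ elsewhere. Denote by $\varrho$ the image of $\omega\,dy$ under $\pi$.

Let $\Pi_n$ be the space of polynomials of degree at most $n$ on $H$, and $N_n$ its dimension. We use the inequalities of Markov, Nikolskii and Bernstein on convex bodies. Since $\varrho$ has a positive continuous density inside $A$, the norms of $C(A)$ and $L^2(\varrho)$ agree on $\Pi_n$ up to factors $e^{o(n)}$. So do those of $C(F)$ and $L^2(F)$. All four agree up to factors $C^n$.

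For $q\in\Pi_n$, put $\varphi=\omega\cdot(q\circ\pi)$ and

$$f(z)=Q(z)\int e^{z\cdot y}\varphi(y)\,dy=\int e^{z\cdot y}\,Q(-\partial)\varphi(y)\,dy .$$

Then $f$ vanishes on $\Gamma\setminus F$. On $H$ we have $f=Qh$, where $h(z)=\int e^{z\cdot y}q\,d\varrho$. Stability gives

$$\|Pf\|^2=\int Pf\;\overline{Q(-\partial)\varphi}\,dy\leqslant e^{o(n)}\|h\|_F\|q\|_{L^2(\varrho)}.$$

Restriction to $H$ is a contraction of Fock spaces, so $\|Pf\|\geqslant\|Q_0h\|$, where $Q_0=Q|_H\neq0$. Leibniz' rule gives the classical identity $\|Q_0h\|^2=\sum_\alpha\|Q_0^{(\alpha)}(\partial)h\|^2/\alpha!$, whence $\|Q_0h\|\geqslant c\|h\|$. Therefore

$$\|h\|^2\leqslant e^{o(n)}\|h\|_F\|q\|_{L^2(\varrho)}. \tag{3.3}$$

Let $s_k$ and $s'_k$ be the decreasing singular values of the identity of $\Pi_n$, from the Fock norm to $L^2(\varrho)$ and to $L^2(F)$ respectively. The adjoint of the first map sends $q$ to the Taylor polynomial $h_n$ of degree $n$ of $h$. Moreover $\|h-h_n\|_F\leqslant C^n\|q\|_{L^2(\varrho)}/n!$.

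On a $k$-dimensional space of polynomials $q$, we have $\|q\|_{L^2(\varrho)}\leqslant\|h_n\|/s_k$. There, (3.3) yields

$$\|h_n\|\leqslant e^{o(n)}\Big(\frac{\|h_n\|_{L^2(F)}}{s_k}+\frac{C^n\|h_n\|}{n!\,s_k^2}\Big).$$

Fix $\varepsilon>0$ and let $n'=\lfloor(1-\varepsilon)n\rfloor$. For $k\leqslant N_{n'}$ we have $s_k^2\geqslant C^{-n}/n'!$. The last term is then negligible, and $s'_k\geqslant e^{-o(n)}s_k$. For the remaining $O(\varepsilon N_n)$ indices, $s'_k\geqslant C^{-n}s_k$. As $\varepsilon$ is arbitrary,

$$\prod_k s'_k/s_k\geqslant e^{-o(nN_n)}. \tag{3.4}$$

The left side is the product of the singular values of the identity of $\Pi_n$ from $L^2(\varrho)$ to $L^2(F)$. They are all at most $e^{o(n)}$. Choose an affine function $\ell$ with $|\ell|\leqslant1$ on $F$ and $\ell>1$ on a closed ball interior to $A$. For $k=\lfloor\eta n\rfloor$ with $\eta$ small, the map has norm at most $e^{-cn}$ on $\ell^{\,n-k}\Pi_k$. This subspace has dimension at least $cN_n$, which contradicts (3.4). □

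## 4. High-frequency elements

### 4.1. Roots at infinity

Let $p$ be a product of distinct $p_i$, of degree $m$, and let $\nu$ be any non-characteristic unit vector. For $\xi\in\nu^\perp$, consider the roots $\tau$ of $p(t\xi+\tau\nu)=0$.

Near a non-zero $\xi$ at which the highest homogeneous part of the discriminant does not vanish, the roots are distinct and $O(|t|)$ for large $|t|$. They are thus given by convergent Puiseux series

$$\tau=\sum_{k\geqslant0}c_k(\xi)\,t^{1-k/N},$$

where $c_k$ is holomorphic and homogeneous of degree $1-k/N$. We take $t=i\lambda$ with $\lambda\to+\infty$, and put $\zeta=i\lambda\xi+\tau\nu$. By (2.2), $e_\zeta\in\mathcal V$.

Every non-empty open subset of $\nu^\perp$ therefore contains a ball $U$ on which each root is, uniformly, of one of three kinds:

- *positive*: $\operatorname{Re}\tau\geqslant c\lambda^{1/N}$;
- *negative*: $\operatorname{Re}\tau\leqslant-c\lambda^{1/N}$;
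- *neutral*: $\operatorname{Re}\tau=O(1)$.

Roots are always considered on such a ball. Their derivatives in $\xi$ are $O(\lambda)$. Their sum has constant real part, so if no root is positive, all are neutral.

### 4.2. Boundary layers

We say that $s\in\Gamma$ is *absorbing* if $T_x(\{s\})=0$ for all $x\in\Omega$.

Proposition 4.1. — *Let $s$ be a regular point whose normal $\nu$ is non-characteristic for $p$. At most one root is positive. If there is one, $s$ is absorbing.*

*Proof.* — For $y\in\overline\Omega$, write $y-s=y'-h\nu$ with $y'\perp\nu$ and $h\geqslant0$. Fix a probability density $\chi\in C_c^\infty(U)$. For a convex combination $\tau$ of positive roots, put

$$I_\tau(y)=\int\chi(\xi)\,e^{i\lambda\xi\cdot y'-h\tau}\,d\xi.$$

We have

$$|I_\tau(y)|\leqslant e^{-ch\lambda^{1/N}},\qquad |I_\tau(y)|\leqslant C(\lambda|y'|)^{-2}\ \text{ if }h\leqslant c|y'|. \tag{4.1}$$

The second bound follows from two integrations by parts [4, Theorem 7.7.1].

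If $\tau$ is a positive root, then $I_\tau\in\mathcal V$, and $I_\tau$ converges boundedly to the indicator function of $\{s\}$. By (2.3), $s$ is absorbing.

If $\tau_1$ and $\tau_2$ are two positive roots, then $\mathcal V$ contains

$$u=\lambda\int\chi\,e^{i\lambda\xi\cdot y'}\,\frac{e^{-h\tau_1}-e^{-h\tau_2}}{\tau_2-\tau_1}\,d\xi=\lambda h\int_0^1I_{\theta\tau_1+(1-\theta)\tau_2}\,d\theta .$$

On $\Gamma$ near $s$ we have $h=O(|y'|^2)$, so $u=O(1/\lambda)$. On the rest of $\Gamma$, one of the bounds (4.1) gives the same estimate. But for a small fixed $\varepsilon>0$, we have $|u(s-\varepsilon\nu/\lambda)|\geqslant\varepsilon/2$. This contradicts (2.1). □

### 4.3. Rays

A *chord* is the intersection of $\overline\Omega$ with a line meeting $\Omega$. It meets $\Gamma$ only at its two ends.

Definition 4.2. — *A* ray *consists of a unit vector $a$, an exponent $r\in\mathbb C$ and, on each chord $\Lambda$ parallel to $a$, an analytic function $f$ called the* profile. *We require that $f(y)=e^{r\,a\cdot y}$ at both ends of $\Lambda$, and that*

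$$\forall x\in\Omega,\qquad\int_\Lambda f\,dT_x=0. \tag{4.2}$$

*The pairs $(a,r)$ and $(-a,-r)$ are the two orientations of the ray.*

Proposition 4.3. — *A neutral root of $p_i$ yields a ray with direction $a\in W_i$, such that $a\cdot\zeta$ is bounded. For a facet, it is $(n_i,r_i)$. For a curved $p_i$, it can be chosen different from the rays of the facets. Distinct rays so obtained have linearly independent profiles on any common chord.*

*Proof.* — For $v\in\mathbb R^d$, expand $\zeta\cdot v=\sum_k\phi_k(\xi)\lambda^{1-k/N}$. For $k<N$, the coefficient $\phi_k$ is purely imaginary and homogeneous of positive degree. Let $L$ be the space of those $v$ for which all these coefficients vanish identically. It meets $\nu^\perp$ trivially, so $\dim L\leqslant1$.

If $v\notin L$, the first non-zero $\phi_k$ has a non-zero gradient almost everywhere. Integration by parts then gives $\int\chi\,e^{\zeta\cdot v}d\xi\to0$ for all $\chi\in C_c^\infty(U)$.

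Apply $T_x$ to the uniformly bounded functions $\int\chi\,e^{\zeta\cdot(y-y_0)}d\xi$. In the limit, only $y_0+L$ contributes. The choice $y_0=x$ shows that $L\ne\{0\}$. So $L=\mathbb Ra$, and $a\cdot\zeta$ has a limit $r(\xi)$. Varying $y_0$ and $\chi$, we obtain (4.2) with $f=e^{r(\xi)a\cdot y}$, for each $\xi\in U$. Also, $p_i^\top$ vanishes on an open subset of $a^\perp$. Hence $a\cdot z$ divides $p_i^\top$, and $a\in W_i$.

This proves the assertions, except when $p_i$ is curved and $(a,r(\xi))\equiv\pm(n_j,r_j)$ for a facet $\Gamma_j$. In that case take the sign $+$. Then $\psi=a\cdot\zeta-r_j$ tends to $0$, is non-zero almost everywhere, and satisfies $\zeta-\psi a\in Z_j$. The element $(e_\zeta-e_{\zeta-\psi a})/\psi$ of $\mathcal V$ equals $(a\cdot y)e_\zeta+o(1)$. The same argument gives (4.2) for $(a\cdot y)e^{r_ja\cdot y}$.

In this exceptional case we choose the exponent $r_j+1$. As profile we take the function $(A+B\,a\cdot y)e^{r_ja\cdot y}$ with the required values at the ends. Here $B\neq0$, which gives the independence. □

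Proposition 4.4. — *If a curved $p_i$ has no positive root, for some $\nu$ and $U$, then it yields two non-parallel rays.*

*Proof.* — All the roots are neutral. Suppose that they all give the same direction $a$, and let $\zeta_1,\dots,\zeta_m$ be the corresponding points. The coefficients of $\prod_k(X-a\cdot\zeta_k)$ are polynomials in $i\lambda\xi$, bounded on an open cone, and hence constant. So $a\cdot z$ takes finitely many values on $Z_i$, and $Z_i$ is a hyperplane. This is a contradiction. □

## 5. Chains of chords

### 5.1. A forbidden configuration

We fix a finite family of rays. We keep the ray of each facet. If a curved $p_i$ yields two non-parallel rays, we keep two such rays and call $\Gamma_i$ *transparent*. For any other curved $p_i$, we keep one ray if it yields any.

There is a set $\Gamma^*$ of regular points, of full measure, with the following properties.

- On $\Gamma^*\cap\Gamma_i$, the normal is non-characteristic for $p_i$, and each kept direction outside $W_i^\perp$ is transversal.
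- A chord in a kept direction that has one end in $\Gamma^*$ has both ends in $\Gamma^*$.
- Every closed chain of such chords has even length.

Indeed, the map exchanging the ends of the chords of a given direction preserves null sets of transversal regular points. Between regular points it is an orientation-reversing local diffeomorphism. So is any odd composition of such maps, and its fixed points therefore form a null set. It remains to remove countably many null sets.

By Propositions 4.1 and 4.4, the points of $\Gamma^*$ on a curved piece that is not transparent are absorbing.

An *edge* is a chord with ends in $\Gamma^*$, together with a kept ray parallel to it. A set of oriented kept rays, called *moves*, is *admissible* if there is $\zeta_0\in\mathbb C^d$ such that every move $(a,r)$ satisfies

$$\operatorname{Re}(r-a\cdot\zeta_0)\leqslant0,\qquad\text{and}\quad r=a\cdot\zeta_0\ \text{ if the reversed ray is also a move.} \tag{5.1}$$

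A move *starts* at $s$ if $a\cdot\nu(s)<0$. It then leads along an edge to the other end. By (5.1), the quantity $|f(y)e^{-\zeta_0\cdot y}|$ is no larger on arrival than at the start.

Proposition 5.1. — *No admissible set of moves satisfies both of the following conditions.*

C-i. *Whenever a move arrives at a non-absorbing point, a move starts there along a different edge.*

C-ii. *There is an edge each of whose ends is absorbing or is the start of a move along a different edge.*

*Proof.* — Call a family of coefficients $c_e$, indexed by countably many edges, *balanced* if the values of the $c_ef_e$ at the ends are uniformly bounded and

$$\sum_{e\ni s}c_ef_e(s)=0\quad\text{at each non-absorbing end }s.$$

A balanced family is zero. Otherwise, by Proposition 4.3, the sum of the $c_ef_e$ carried by some chord is a non-zero analytic function. Choose an interior point $x$ of this chord, at which the sum does not vanish, and which lies on no other chord of the family. Multiply the identities (4.2) by the $c_e$ and add them. The series converges absolutely, since $\mu_x$ is finite and each point is an end of boundedly many edges. Only the non-zero term at $x$ survives, which is absurd.

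Now assume C-i and C-ii. From each end of the edge in C-ii, follow moves, never leaving a point by the edge of arrival, and stopping only at absorbing points. Let $G$ be the connected graph formed by this edge and the two walks.

A finite connected subgraph with $c$ independent cycles and $k$ absorbing vertices has $c+k-1$ more unknowns $c_e$ than equations. Hence $c+k\leqslant1$, and when $c=1$ the square system is invertible. Three cases remain.

If $G$ is a tree, it is a simple path. Take $c_e=1$ on the initial edge and cancel successively along both walks. By (5.1), the resulting family is balanced.

If $G$ is infinite and has one cycle, one walk has an infinite simple tail moving away from the cycle. Successive cancellation along this tail leaves an error only at its first vertex. We correct it on the finite graph formed by the cycle and the path to that vertex, where the system is invertible.

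If $G$ is finite and has one cycle, all its degrees are at least two, so $G$ is that cycle. The two walks run around it in opposite directions. By (5.1), each $f_ee^{-\zeta_0\cdot y}$ takes equal values at the two ends of $e$. As the length is even, we can give these values alternating signs.

Each case produces a non-zero balanced family, a contradiction. □

### 5.2. Elimination of the neutral roots

Proposition 5.2. — *No piece is transparent.*

*Proof.* — Suppose otherwise. Let $W$ be the span of the directions kept for the transparent pieces. Choose among them a basis $\mathcal B$ of $W$, with exponents $r_b$.

Consider the affine space $\{\eta\in\mathbb R^d:b\cdot\eta=\operatorname{Re}r_b\text{ for all }b\in\mathcal B\}$ and the polyhedron $\{y:n_j\cdot y\geqslant r_j\text{ for all facets}\}$. Their distance is attained at some points $\eta$ and $\eta+v$, and $v\in W$. Orient $\mathcal B$ so that $v$ has non-negative coordinates.

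Let $J=\{j:n_j\cdot\eta<r_j\}$. For $j\in J$ we have $n_j\cdot v>0$, so

$$\forall j\in J,\ \exists b\in\mathcal B,\qquad b\cdot n_j>0. \tag{5.2}$$

Take a maximal sequence $(b_1,j_1),\dots,(b_l,j_l)$ in $\mathcal B\times J$, possibly empty, with the $b_k$ distinct and

$$b_k\cdot n_{j_k}>0,\qquad n_{j_k}\perp\mathcal B\setminus\{b_1,\dots,b_k\}.$$

Call the other elements of $\mathcal B$ *free*. As moves, take

$$b\ \ (b\in\mathcal B),\qquad -b\ \ (b\text{ free}),\qquad n_j\ \ (j\notin J),\qquad -n_{j_k}\ \ (1\leqslant k\leqslant l).$$

They are admissible, for any $\zeta_0$ with real part $\eta$ such that $b\cdot\zeta_0=r_b$ on $\mathcal B$. We check C-i.

On a facet with $j\notin J$, leave by $n_j$. On a facet with $j\in J$, suppose first that we arrive by $-b$ with $b$ free. Then $b\cdot n_j>0$, so by maximality another free vector is transversal, and we leave along it. After any other arrival, leave by the vector given in (5.2).

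Now let $\Gamma_i$ be transparent. A vector of $W$ orthogonal to all the $n_{j_k}$ has zero coordinates on $b_1,\dots,b_l$, by induction. If it is also orthogonal to the free vectors, it is zero. Since $\dim(W\cap W_i)\geqslant2$, at least two vectors among the free ones and the $n_{j_k}$ lie outside $W_i^\perp$. Each gives a move starting at every point of $\Gamma^*\cap\Gamma_i$. For $-n_{j_k}$, the required sign comes from Proposition 3.3.

So two moves start at each such point. This proves C-i and also C-ii, contrary to Proposition 5.1. □

Proposition 5.3. — *Let $p_i$ be curved. It has no neutral root, in any non-characteristic direction, and $p_i^\top$ vanishes on the normals to every other piece $\Gamma_j$. Moreover, any two facets are orthogonal or parallel.*

*Proof.* — All curved points of $\Gamma^*$ are now absorbing. Take the inner normals of the facets as moves, with any $\zeta_0\in\overline\Omega$. This set is admissible and satisfies C-i, so C-ii fails.

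If $p_i$ had a neutral root, an edge of its ray issuing from $\Gamma_i$ would satisfy C-ii. So $p_i$ has no neutral root, and it has a positive root in every non-characteristic direction.

If the normal to a facet were non-characteristic for $p_i$, the facet would be absorbing. An edge of its own ray would then satisfy C-ii. If $\Gamma_j$ is curved and the normal at a point of $\Gamma^*\cap\Gamma_j$ were non-characteristic for $p_i$, then $p_ip_j$ would have two positive roots, contrary to Proposition 4.1.

Finally, two distinct facets satisfy $n_j\cdot n_k\leqslant0$, by Proposition 3.3. Suppose that $-1<n_j\cdot n_k<0$. Alternating projections onto the two hyperplanes stay in $\overline\Omega$, and converge to a point $\zeta_0$ lying on both. For this $\zeta_0$, we may add the moves $-n_j$ and $-n_k$. Two moves now start at each point of $\Gamma^*$ on either facet. Both C-i and C-ii hold, a contradiction. □

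## 6. Characterization of the stable domains

### 6.1. Degree of the curved pieces

Proposition 6.1. — *A curved $p_i$ has degree two, and $p_i^\top\geqslant0$ on $\mathbb R^d$.*

*Proof.* — Write $p=p_i$ and $m=\deg p$. Consider the roots for the normal at a point of $\Gamma^*\cap\Gamma_i$, and group them into cycles under the monodromy around $t=\infty$.

A conjugate pair of non-real leading coefficients $c_0$ gives a positive root. A cycle with real $c_0$ also contains one, because its sum has bounded real part and no root is neutral. By Proposition 4.1, either $m=2$ or all the roots form a single cycle with real $c_0$.

In the second case, $p^\top$ is a multiple of $(a\cdot z)^m$ for a real unit vector $a$. Write $z=z'+\psi a$ with $z'\perp a$. Up to a constant factor,

$$p=\psi^m+\sum_{j=1}^mb_j(z')\psi^{m-j},\qquad\deg b_j<j.$$

Put $\beta=\max_j(\deg b_j)/j=k/l$, in lowest terms. Irreducibility gives $0<\beta<1$. Let $\widetilde p(z',\psi)$ be obtained by keeping in each $b_j$ only its homogeneous part of degree $\beta j$.

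For any $\nu$ with $a\cdot\nu\ne0$, set $\xi'=\xi-(a\cdot\xi)\nu/(a\cdot\nu)$. The $m$ numbers $\lambda^{-\beta}a\cdot\zeta$ converge to the roots of $\widetilde p(i\xi',\cdot)$, and $\operatorname{Re}\tau=\operatorname{Re}(a\cdot\zeta)/(a\cdot\nu)$. For our initial normal, the roots form one cycle, so these limits form one orbit under multiplication by $e^{2\pi i\beta}$, with equal multiplicities. Consequently

$$\widetilde p=(\psi^l-R(z'))^{m/l},$$

where $R\neq0$ is real and homogeneous of degree $k$.

There are regular points with $a\cdot\nu>0$, and others with $a\cdot\nu<0$. Apply Proposition 4.1 at one of each, with the same generic $\xi'$. Among the solutions of $\omega^l=i^kR(\xi')$, each counted $m/l$ times, at most one has positive real part and at most one has negative real part.

If $l=2$, no solution is purely imaginary, so $m=2$. If $l\geqslant3$, both half-planes contain a solution. Hence $m=l$, and $l-2$ solutions are purely imaginary. This forces $l\leqslant4$ and $k\equiv l\pmod2$, so $(k,l)=(1,3)$. In the direction $a$, one root is then $\lambda^{1/3}\omega+O(1)$ with $\omega$ purely imaginary. It is neutral, which is excluded. So $m=2$.

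If $p^\top$ were indefinite, there would be simple real leading coefficients $c_0$, again giving neutral roots. It is therefore semi-definite. Since $\Gamma_i$ is convex and not flat, and $p<0$ on $\Omega$, it is non-negative. □

### 6.2. Elimination of the paraboloids

Let $V_i$ be the orthogonal complement of the kernel of $p_i^\top$. Completing the squares, we write

$$p_i(y)=p_i^\top(y-c_i)-\ell_i(y),$$

where $\ell_i$ is affine, with gradient $g_i\perp V_i$. For a facet, put $V_i=\{0\}$, $\ell_i=-p_i$ and $g_i=n_i$. Proposition 5.3 gives

$$V_i\perp W_j=V_j+\mathbb Rg_j\qquad(i\ne j). \tag{6.1}$$

All the $p_i$ are convex, so $\Omega=\bigcap_i\{p_i<0\}$ by (3.2).

Proposition 6.2. — *If $p_i$ is curved, then $g_i=0$.*

*Proof.* — Suppose that $g_i\ne0$. Since $\Omega$ is bounded in the direction $g_i$, some $j\ne i$ satisfies $\kappa=-g_i\cdot g_j>0$.

Take a point of $\Gamma_j$, with $\ell_j>0$ if $\Gamma_j$ is curved. Move it along $V_i$ until $p_i=0$. By (6.1), the other polynomials do not change. Choose the resulting point as the origin, and put $\delta_k=-p_k$. On a small closed ball $B$ around the origin, the polynomials other than $p_i$ and $p_j$ are negative, and $\nabla\delta_i$, $\nabla\delta_j$ are independent.

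Let $\{k,l\}=\{i,j\}$. Since $p_k(0)=0$, the operator $p_k(\partial)$ generates a Brownian motion in $V_k$ with a constant drift. Denote this process, started at $x\in\overline\Omega$, by $X_t$. Let $S$ be its first hitting time of $\{p_k=0\}$. By (6.1),

$$\ell_k(X_t)=\ell_k(x)-|g_k|^2t,\qquad\delta_l(X_t)=\delta_l(x)+\kappa t. \tag{6.2}$$

So $S$ and the stopped process are uniformly bounded, and $X_S$ lies in a fixed compact set $\Sigma\subset Z_k\cap\mathbb R^d$.

Put $\mathcal P_k\varphi(x)=\mathbb E\,\varphi(X_S)$. Optional stopping gives $\mathcal P_ke_t=e_t$ for $t\in\Sigma$. These exponentials span a dense subspace of $C(\Sigma)$: a measure $\mu$ annihilating them satisfies $\iint e^{s\cdot t}d\mu\,d\overline\mu=0$, so all its moments vanish. Hence $\mathcal P_k\varphi\in\mathcal V$ for every continuous $\varphi$.

Let $m_k=\deg p_k$. For a facet, $S=\delta_k(x)$. For a curved piece, $\delta_k(X_t)$ is an Itô process with bounded coefficients, whose diffusion coefficient is bounded below near $B$. In both cases, by Brownian scaling,

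$$\text{the laws of }S/\delta_k(x)^{m_k}\text{ are tight in }(0,\infty), \tag{6.3}$$

as $x$ ranges over $B\cap\overline\Omega\cap\{\delta_k>0\}$.

Choose a continuous function $\theta$ supported in $B$, with $\theta(0)=1$. Choose a Lipschitz function $\chi$ supported in $[1,2]$, with $\chi(3/2)=1$. For $0<\delta<1$, put $\rho(\delta)=\log\log(1/\delta)$ and

$$G_L(\delta)=\chi\Big(\frac{\rho(\delta)}L\Big)\cos\frac{2\pi\rho(\delta)}{\log2}.$$

Set $G_L=0$ elsewhere. As $L\to\infty$, uniformly in $\delta\geqslant0$ and for $c$ in compact subsets of $(0,\infty)$,

$$G_L(c\delta)-G_L(\delta)\to0,\qquad G_L(\delta^2)-G_L(\delta)\to0. \tag{6.4}$$

By (6.2),

$$\mathcal P_k[\theta\,G_L(\delta_l)](x)=\mathbb E\big[\theta(X_S)\,G_L(\delta_l(x)+\kappa S)\big].$$

The integrand vanishes unless $\kappa S\leqslant\exp(-e^L)$. We may therefore replace $\theta(X_S)$ by $\theta(x)$, with a uniform error $o(1)$. By (6.3) and (6.4), we may then replace $\kappa S$ by $\delta_k(x)^{m_k}$. Thus $\mathcal V$ contains

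$$u_L=\mathcal P_i[\theta\,G_L(\delta_j)]-\mathcal P_j[\theta\,G_L(\delta_i)]=\theta\big[G_L(\delta_j+\delta_i^2)-G_L(\delta_i+\delta_j^{m_j})\big]+o(1),$$

the error being uniform on $\overline\Omega$.

On $\Gamma\cap B$, either $\delta_i=0$ or $\delta_j=0$. Hence $\|u_L\|_\Gamma\to0$, by (6.4).

Now choose points of $\Omega$ tending to the origin, at which $\delta_j=\delta_i^{\sqrt2}$ and $\rho(\delta_i)$ is the multiple of $\log2$ nearest to $3L/2$. There, $\rho(\delta_j)=\rho(\delta_i)+\frac12\log2$, so $u_L\to-2$. This contradicts (2.1). □

### 6.3. The classification

We regard $\mathcal H$ as a dense Hilbert subspace of $E=C(\overline\Omega)$, and write $\mathcal H_0=\mathcal H_M^\perp$. The auxiliary $L^2$ space of [2] is defined by any finite measure with support $\Gamma$.

Hypothesis (6.7) of [2] is then $E=\overline{\mathcal H_M}^E\oplus\overline{\mathcal H_0}^E$. Hypothesis (6.9) asks that $\overline{\mathcal H_M}^E$ inject, by the natural map, into the $L^2$ completion of $\mathcal H_M$. In other words, its elements must be determined by their values on $\Gamma$.

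Theorem 6.3. — *Let $d\geqslant1$ and $\sigma>0$, and let $\Omega\subset\mathbb R^d$ be a non-empty bounded convex open set. The following assertions are equivalent.*

1. *$\Omega$ is an orthogonal product of ellipsoids.*
2. *$\Omega$ is stable.*
3. *Hypotheses (6.7) and (6.9) of [2] hold for $E=C(\overline\Omega)$.*
4. *There are bounded linear operators $A_N:C(\Gamma)\to C(\overline\Omega)$ such that $A_N(h|_\Gamma)\to P_{\mathcal H_M}[h]$ pointwise for every $h\in\mathcal H$, and $\sup_N\|A_Nf\|_\Omega<\infty$ for every $f\in C(\Gamma)$.*

*Proof.* — Proposition 2.1 shows that 1 implies 2. The converse is trivial for $d=1$. For $d\geqslant2$, Propositions 6.1 and 6.2 show that each curved inequality $p_i<0$ defines an ellipsoid in $V_i$. By (6.1), these subspaces are orthogonal to each other and to the normals of the facets. By Proposition 5.3, those normals are pairwise orthogonal or opposite. Since $\Omega=\bigcap_i\{p_i<0\}$ is bounded, the subspaces and the normals span $\mathbb R^d$, and the facets come in opposite pairs. This is assertion 1.

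Under 2, $P_{\mathcal H_M}$ extends to a bounded projection of $E$, with range $\overline{\mathcal H_M}^E$ and kernel $\overline{\mathcal H_0}^E$. It factors through a bounded operator on $C(\Gamma)$. This gives 3, and also 4 with a constant sequence.

Under 3, restriction is a continuous bijection from $\overline{\mathcal H_M}^E$ onto $C(\Gamma)$, and the open mapping theorem gives 2. Under 4, the norms of the $A_N$ are bounded by the Banach–Steinhaus theorem, and (1.1) follows in the limit. □

*Remark 6.4.* — The convergence required in assertion 4 holds for the spectral truncations of [2], for their Cesàro means, and for interpolation at nested sets of nodes with dense union in $\Gamma$. If $\Omega$ is not a product of ellipsoids, the norms of any such sequence tend to infinity, and $\sup_N\|A_Nf\|_\Omega=\infty$ for a residual set of continuous data. No choice of measure, nodes or linear summation method avoids this.

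*Remark 6.5.* — The theorem concerns convex domains, boundary values and the uniform norm. It gives no rate of divergence, and it does not exclude stability for stronger norms on the data. For a product of ellipsoids, it provides a bounded interpolation operator, but it does not assert that the spectral series converges uniformly for every continuous datum.
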